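# Adaptive Preconditioning of One-Dimensional Convolutional Layers with a Competitive Ratio Uniform in the Kernel Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured preconditioners make adaptive gradient methods affordable, but they usually treat a convolution kernel as a flattened matrix. We study online convex optimization over a one-dimensional convolutional layer with $n$ channels, kernel length $k$ and operator norm at most one. We give a preconditioned gradient method whose state consists of $O(kn^2)$ numbers. Up to an arbitrarily small additive term, its regret is at most $C\log(2n)$ times the empirical Rademacher complexity of the gradients. It is therefore within the same factor of the bound of the best fixed full-matrix preconditioner. The factor does not depend on $k$, and it is an absolute constant for depthwise layers.

The dependence on channels cannot be removed when $k\ge n$. The order $\log(2n)$ is then optimal for the standard mirror descent bound, even with full matrices, and every learner loses a factor $\Omega(\sqrt{\log n/\log\log n})$. As by-products, $L^1/H^1$ satisfies the dyadic martingale decoupling inequality, whereas the trace class modulo triangular matrices does not.

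## 1. Introduction

AdaGrad [4] and adaptive bound optimization [15] learn a preconditioner from the observed gradients. Since a full matrix is too large for a deep neural network (DNN), KFAC [9] and Shampoo [11] use Kronecker factors. Gupta *et al.* [10] and Yong, Sun and Zhang [18] derive preconditioners by minimizing a regret bound over a constraint set. The latter work asks how a structural constraint affects that bound, and handles convolutions through the im2col unfolding.

Two things are needed to answer this question. The constraint set must contain a preconditioner as good as the best full matrix, and such a preconditioner must be learnable online. The second requirement is delicate. The usual analysis needs the minimizers to increase with time, which can fail for Kronecker products and for tridiagonal matrices [17]. It holds for matrix subalgebras [17], which cover the one-sided methods for fully connected layers [1, 13, 17]. The Toeplitz matrices associated with a convolution do not form an algebra.

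Foster, Rakhlin and Sridharan [5] connect regret bounds in terms of the empirical Rademacher complexity with martingale decoupling. Their general method pays the UMD constant of the gradient norm. For convolutions this constant is unbounded in the kernel length, even with one channel.

We address both requirements for convex losses and one-dimensional layers of bounded operator norm. **Theorem 1** gives a method whose regret is within $O(\log(2n))$ of the Rademacher complexity, for every kernel length and up to an arbitrarily small additive term. For $k\ge n$, **Theorem 2** shows that no increasing sequence of full-matrix preconditioners improves this order in the mirror descent bound. **Theorem 3** shows that, again for $k\ge n$, a factor growing with $n$ is unavoidable for any learner.

The comparison of *fixed* preconditioners (Lemma 2) is a Khintchine inequality for Hardy quotients, and we do not claim it as new. The scalar case is due to Bourgain [2], and Gao, Huang, Xu and Zhu [6] recently proved cotype 2 in the noncommutative case. We include a proof of the form we need. Our contribution is the online theory, in which the gradients are chosen adaptively.

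**Notation system.** We write $a\lesssim b$ for $a\le Cb$ with an absolute constant $C$, using the order $\preceq$ for Hermitian matrices. We write $a\asymp b$ if also $b\lesssim a$. The operator, Frobenius, nuclear and Schatten-4 norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_1$ and $\|\cdot\|_4$. For a positive semidefinite (PSD) $H$, $\|x\|_H^2=\langle x,Hx\rangle$. Integrals and convolutions on the circle use the normalized measure. The $\sigma_t$ and $\sigma'_t$ are independent uniform signs.

## 2. Background

### 2.1. Online Convex Optimization over a Convolutional Layer

A kernel is a tuple $W=(W_0,\dots,W_{k-1})$ of real $n\times n$ matrices, with the entrywise inner product. Unequal channel numbers are handled by zero padding. We identify $W$ with its symbol $W(\theta)=\sum_jW_je^{ij\theta}$. The convolution has operator norm $\max_\theta\|W(\theta)\|_{op}$ on $\ell_2(\mathbb Z;\mathbb R^n)$. Let $\mathcal W$ be the unit ball of this norm, and let $\|G\|_*=\max_{W\in\mathcal W}\langle G,W\rangle$.

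In round $t$ the learner plays $W^t\in\mathcal W$ and receives a subgradient $G_t$ of a convex loss $f_t$ at $W^t$. The regret and the empirical Rademacher complexity are
$$\mathrm{Reg}(T)=\sum_{t=1}^T f_t(W^t)-\inf_{U\in\mathcal W}\sum_{t=1}^T f_t(U),\qquad \mathrm{Rad}=\mathbb E_\sigma\Big\|\sum_{t=1}^T\sigma_tG_t\Big\|_* .$$
Given any fixed sequence $G_t$, every learner has expected regret exactly $\mathrm{Rad}$ on the linear losses $\sigma_tG_t$.

### 2.2. Regret Bound of Preconditioned Gradient

Consider the update
$$W^{t+1}=\arg\min_{W\in\mathcal W}\ \langle G_t,W\rangle+\tfrac12\|W-W^t\|_{H_t}^2, \tag{1}$$
and put $r(H)=\max_{W\in\mathcal W}\|W\|_H^2$.

**Lemma 1** [4, 15]. *If $0=H_0\prec H_1\preceq\dots\preceq H_T$, then*
$$\mathrm{Reg}(T)\le\mathcal B_T:=2\sum_t r(H_t-H_{t-1})+\tfrac12\sum_t\|G_t\|^2_{H_t^{-1}} .$$

This follows by summing $2\langle G_t,W^t-U\rangle\le\|W^t-U\|_{H_t}^2-\|W^{t+1}-U\|^2_{H_t}+\|G_t\|^2_{H_t^{-1}}$. The best fixed full matrix in hindsight gives the bound $2\Phi$, where
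$$\Phi=\inf_{H\succ0}\Big(r(H)\sum_t\|G_t\|^2_{H^{-1}}\Big)^{1/2}.$$

## 3. A Regret Bound for Convolutional Layers

### 3.1. The Regret Bound

**Theorem 1.** *For all $n,k,T$, all $\varepsilon>0$ and all convex losses, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\mathcal B_T\lesssim\log(2n)\,\mathrm{Rad}+\varepsilon\le\log(2n)\,\Phi+\varepsilon .$$

The algorithm needs neither the horizon nor a bound on the gradients. Proofs are given in the supplementary material.

### 3.2. Layer-wise Block-diagonal Constraint

On a product of domains, both the linearized regret and $\mathrm{Rad}$ are sums over the factors. Running one copy of the algorithm per factor therefore gives the following.

**Corollary 1.** *Let the domain be a product of $m$ such balls, with at most $n$ channels each and arbitrary kernel lengths. For jointly convex losses, $\mathrm{Reg}(T)\lesssim\log(2n)\,\mathrm{Rad}+m\varepsilon$.*

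A depthwise layer is a product of one-channel balls, so its ratio is an absolute constant at any width.

### 3.3. Toeplitz–Kronecker Constraint

A *weight* is a pair $P=(L,R)$ of bounded functions on the circle with PSD $n\times n$ values, satisfying $L(-\theta)=\overline{L(\theta)}$ and $R(-\theta)=\overline{R(\theta)}$ almost everywhere. For a matrix function $y$ define
$$\|y\|_P^2=\int\mathrm{Tr}(y^*Ly+yRy^*),\qquad |P|=\int\mathrm{Tr}(L+R).$$
Let $H_P$ be the matrix of this form on real kernels. It is a sum of two Kronecker products, each of an identity and a block Toeplitz matrix, one for each of the two unfoldings of the kernel. Clearly $r(H_P)\le|P|$. Put
$$\Gamma=\inf_{P:\,H_P\succ0}\Big(|P|\sum_t\|G_t\|^2_{H_P^{-1}}\Big)^{1/2}.$$

**Lemma 2.** *For every gradient sequence, $\mathrm{Rad}\le\Phi\le\Gamma\lesssim\mathrm{Rad}$.*

A single Kronecker product does not have this property.

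**Lemma 3.** *For $n=k$ there are gradients for which the infimum defining $\Phi$, restricted to $H=S_1\otimes S_2$ on the unfolding $[W_0\ \cdots\ W_{k-1}]$, is at least $\sqrt{k/2}\,\mathrm{Rad}>0$.*

## 4. Detailed Implementation

**Frequency Smoothing.** Let $\kappa(\theta)=\sum_{j\in\mathbb Z}q^{|j|}e^{ij\theta}$ be the Poisson kernel with $q=1-1/(2k)$. Write $f^\circ=\kappa*f$ and $P^\circ=(L^\circ,R^\circ)$. Divide the circle into the $k$ arcs $[2\pi j/k,2\pi(j+1)/k)$, and let $\Pi$ average a function over each arc. All stored functions are constant on the arcs, so the state has $O(kn^2)$ entries.

**Statistics Updating.** The weights grow multiplicatively, driven by the preconditioned gradient. A large gradient is processed in several passes, so that each multiplicative update at most doubles them.

**Dampening Strategy.** A scalar function $w$ records the energy spent at each frequency. The dampening term is $u/n$, where $u=(M\sqrt w)^2$ and $Mf(\theta)$ is the largest average of $f$ over a run of consecutive arcs containing $\theta$. This choice removes the dependence on $k$. Maximal-function majorants, and the analytic cut-offs that they permit, come from work on the disc algebra [2, 14]. We maintain such a majorant online.

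**Algorithm 1.** Set $W^1=0$, $w=u=\varepsilon$ and $L=R=(\varepsilon/n)I$, and write $P=(L,R)$. In round $t$, receive $G_t$ and set $\mu=1$. While $\mu>0$, perform the following pass.

1. Take the largest $\lambda\in(0,\mu]$ for which
$$h=\sqrt\lambda\,H_{P^\circ}^{-1}G_t,\quad A=\Pi(hh^*)^\circ,\quad B=\Pi(h^*h)^\circ,\quad e=\Pi\,\mathrm{Tr}(h^*L^\circ h+hR^\circ h^*)$$
satisfy $A\preceq I$, $B\preceq I$ and $e\le w$. The quantities $A,B,e$ are linear in $\lambda$.
2. Set $w\leftarrow w+e$ and $u'=(M\sqrt w)^2$.
3. Set $L\leftarrow L+L^{1/2}AL^{1/2}+\frac{u'-u}{n}I$ and $R\leftarrow R+R^{1/2}BR^{1/2}+\frac{u'-u}{n}I$.
4. Set $u\leftarrow u'$ and $\mu\leftarrow\mu-\lambda$.

Finally set $H_t=H_{P^\circ}$ and apply (1).

The total number of passes is $T+O\big(kn\log(2kn(1+\mathrm{Rad}/\varepsilon))\big)$. Each pass needs one linear solve, and each round needs the convex program (1).

## 5. Lower Bounds

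The first lower bound concerns the quantity that preconditioned methods are designed to minimize.

**Theorem 2.** *Consider any rule, possibly randomized, that chooses full matrices $0\prec H_1\preceq H_2\preceq\cdots$ with $H_t$ depending on $G_1,\dots,G_t$. On some gradient sequence,*
$$\mathbb E\,\mathcal B_T\gtrsim\log(2\min\{n,k\})\,\mathrm{Rad}>0 .$$

For $k\ge n$, the optimal competitive ratio of bound optimization [15] on $\mathcal W$ is thus $\Theta(\log(2n))$, allowing an arbitrarily small additive term. The second lower bound concerns the regret itself.

**Theorem 3.** *Let $D\ge1$ be an integer with $2(4D)^D\le\min\{n,k\}$. For every learner, possibly randomized, there are linear losses with*
$$\mathbb E\,\mathrm{Reg}(T)\ge\tfrac15\sqrt D\;\mathrm{Rad}>0 .$$

For large $N=\min\{n,k\}$ one can take $D\asymp\log N/\log\log N$.

The *dyadic decoupling constant* of a normed space (cf. [7]) is the least $\beta$ such that
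$$\mathbb E\Big\|\sum_t\sigma_tg_t\Big\|\le\beta\,\mathbb E\Big\|\sum_t\sigma'_tg_t\Big\|$$
for all finite sequences $g_t=g_t(\sigma_1,\dots,\sigma_{t-1})$.

**Corollary 2.** *The constant of $L^1/H^1$ is finite. For the $N\times N$ trace class modulo strictly upper triangular matrices, it is $O(\log N)$ and $\Omega(\sqrt{\log N/\log\log N})$.*

## 6. Conclusion

For convex losses on one-dimensional convolutional layers of bounded operator norm, a Toeplitz–Kronecker preconditioner can be learned at a multiplicative cost that is logarithmic in the number of channels and uniform in the kernel length. For $k\ge n$ this cost is optimal for the mirror descent bound. For arbitrary learners a gap remains between $\sqrt{\log n/\log\log n}$ and $\log n$. We do not treat two-dimensional kernels, optimize constants, or make empirical claims.

# Supplementary Material

## A. Proof of Theorem 1

We prove $\mathcal B_T\lesssim\log(2n)\Gamma+\varepsilon$. Lemma 2, proved in Section B, then gives the theorem.

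### A.1. Three Tools

**Lemma 4.** *Suppose $a>0$, $aI\preceq L_s\preceq bI$, $0\preceq A_s\preceq I$ and $L_{s+1}\succeq L_s+L_s^{1/2}A_sL_s^{1/2}$. Then $\sum_sA_s\preceq(4+\log(b/a))^2I$.*

*Proof.* Put $D_s=L_s^{1/2}A_sL_s^{1/2}\preceq L_s$ and $N_s=(L_s+zI)^{-1}$ for $z>0$. The inequality $x\le2(1-(1+x)^{-1})$ on $[0,1]$, applied to $N_s^{1/2}D_sN_s^{1/2}$, gives
$$N_sD_sN_s\preceq2(N_s-N_{s+1}).$$
Also $L_s^{-1/2}=\frac1\pi\int_0^\infty N_s\,z^{-1/2}dz$. For a unit vector $\xi$, Minkowski's inequality and telescoping yield
$$\Big(\sum_s\xi^*A_s\xi\Big)^{1/2}=\Big(\sum_s|D_s^{1/2}L_s^{-1/2}\xi|^2\Big)^{1/2}\le\frac{\sqrt2}{\pi}\int_0^\infty\Big(\frac1{a+z}-\frac1{b+z}\Big)^{1/2}\frac{dz}{\sqrt z}.$$
The ranges $(0,a)$, $(a,b)$ and $(b,\infty)$ contribute at most $2$, $\log(b/a)$ and $2$ to the integral. ∎

**Lemma 5.** *There is an absolute $c\in(0,\frac12]$ with the following property. If $u=(Mf)^2$ and $v=(Mf')^2$ with $f,f'$ positive and bounded, then some scalar $\psi\in H^\infty$ satisfies, almost everywhere,*
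$$|\psi|^2\lesssim\min\{1,u/v\},\qquad|1-\psi|^2\lesssim(v/u)^c .$$

*Proof.* We use two classical results.

* The logarithm of the Hardy–Littlewood maximal function of a nonzero function has BMO norm at most an absolute constant [3].
* By Fefferman's theorem, a real BMO function equals $c_0+b_1+\tilde b_2$, where $c_0$ is a constant, $\tilde b_2$ is the conjugate function of $b_2$, and $b_1,b_2$ are real with $\|b_1\|_\infty+\|b_2\|_\infty$ at most a constant times the BMO norm [8, Ch. VI].

The function $Mf$ is within a factor 3 of the Hardy–Littlewood maximal function of $\Pi f$. Hence $\log(v/u)=c_0+b_1+\tilde b_2$ with $|b_1|,|b_2|\le m$ for an absolute integer $m\ge2$.

The function $\beta=\exp((c_0+\tilde b_2-ib_2)/m)$ extends analytically to the disc with $|\arg\beta|\le1$. Thus $|1+\beta|\ge\max\{1,|\beta|\}$, and $|\beta|^m\asymp v/u$ on the circle. Take $\psi=(1+\beta)^{-m}$. Then
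$$|\psi|\le\min\{1,|\beta|^{-m}\},\qquad|1-\psi|\le m\frac{|\beta|}{|1+\beta|}\le m\min\{1,|\beta|\}.$$
This proves the claim with $c=1/m$. ∎

Multiplication by $\psi$ lengthens a kernel. We repair this with two Fejér kernels, a classical device going back to Bourgain and Pełczyński. Let $\varphi=\sum_j(1-|j|/k)_+e^{ij\theta}$. For $|\theta|\le\pi$,
$$0\le\varphi(\theta)\lesssim\frac{k}{1+k^2\theta^2}\asymp\kappa(\theta)\asymp(\kappa*\kappa)(\theta).$$
Consequently every nonnegative or PSD function $f$ satisfies
$$\varphi*f\lesssim f^\circ,\qquad f^{\circ\circ}\lesssim f^\circ,\qquad f^\circ\asymp\Pi f^\circ. \tag{2}$$

For matrix functions $y$ with spectrum in $[0,\infty)$ and $z$ with spectrum in $(-\infty,k-1]$, define
$$Q(y,z)=\tfrac{k}{k+1}\big(\varphi*y+(e^{i(k-1)\theta}\varphi)*z\big).$$
This is a complex kernel of length $k$. The two multipliers at $0\le j<k$ are $1-j/k$ and $(j+1)/k$, so $Q(h,h)=h$ for every kernel $h$.

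Let $\mathrm{Re}$ take real parts of coefficients. By the symmetry of weights, it does not increase $\|\cdot\|_P$. Since $\varphi$ is a probability density, Jensen's inequality and (2) give
$$\|\mathrm{Re}\,Q(y,z)\|_P\lesssim\|y\|_{P^\circ}+\|z\|_{P^\circ}. \tag{3}$$
Similarly, $h=Q(h,h)$ implies $|h^*\xi|^2\le4\,\varphi*|h^*\xi|^2$ for each vector $\xi$, and likewise for $h\xi$. By (2),
$$hh^*\lesssim\Pi(hh^*)^\circ,\qquad h^*h\lesssim\Pi(h^*h)^\circ. \tag{4}$$

### A.2. Reduction to the Total Energy

Number the passes $s=0,\dots,S-1$, and let the subscript $s$ on a state variable denote its value before pass $s$. Write $g_s=\sqrt\lambda\,G_t$ and
$$\mathcal E=\sum_s\langle g_s,h_s\rangle=\sum_s\|h_s\|^2_{P_s^\circ}=\sum_s\int e_s .$$
All of $w_s,u_s,L_s,R_s$ increase with $s$. Moreover $u_s\ge w_s$ and $L_s,R_s\succeq(u_s/n)I$.

Since $L_s,R_s$ are constant on arcs and $\kappa$ is even, $\int\mathrm{Tr}(L_sA_s+R_sB_s)=\int e_s$. The maximal operator is bounded on $L^2$, so
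$$\int w_S=\varepsilon+\mathcal E,\qquad|P_S|=\mathcal E+2\int u_S\lesssim\varepsilon+\mathcal E. \tag{5}$$

These estimates hold after any finite number of passes. The values of $\lambda$ in a round sum to at most one, so $\mathcal E\le\frac n{2\varepsilon}\sum_t\|G_t\|_F^2$ throughout. Every pass except the last of its round saturates a constraint, and therefore at least doubles $\det L$, $\det R$ or $w$ on some arc. By (5), there are $O(kn\log(2kn(1+\mathcal E/\varepsilon)))$ such passes. In particular, the algorithm terminates.

Each $H_t-H_{t-1}$ comes from a weight, and the masses of these weights sum to $|P_S|$. Monotonicity gives $\sum_t\|G_t\|^2_{H_t^{-1}}\le\mathcal E$. Therefore $\mathcal B_T\lesssim\varepsilon+\mathcal E$. It remains to show that $\mathcal E\lesssim\log(2n)\Gamma$ whenever $\mathcal E>\varepsilon$.

### A.3. Comparison with the Best Weight

Let $\delta\in(0,1)$ be a constant to be fixed later. By homogeneity there is a weight $\bar P=(\bar L,\bar R)$ with
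$$|\bar P|=\tau:=\delta\mathcal E,\qquad\sum_s\|g_s\|^2_{H_{\bar P}^{-1}}=\sum_t\|G_t\|^2_{H_{\bar P}^{-1}}\le2\Gamma^2/\tau. \tag{6}$$
Put $p=\mathrm{Tr}(\bar L^\circ+\bar R^\circ)>0$ and $v=(M\sqrt p)^2$. Then $\int p=\tau$ and $\int v\lesssim\tau$, while (2) gives $p\lesssim v$. Let $\psi_s$ be the function of Lemma 5 for $u_s$ and $v$, and set
$$x_s=\mathrm{Re}\,Q(\psi_sh_s,\overline{\psi_s}h_s).$$
We show that $x_s$ is close to $h_s$ in the algorithm's norm and is controlled in the comparison norm.

*Closeness.* We have $h_s-x_s=\mathrm{Re}\,Q((1-\psi_s)h_s,(1-\overline{\psi_s})h_s)$. The ratio $v/u_s$ is constant on arcs, so (2), (3) and Lemma 5 give
$$\|h_s-x_s\|^2_{P_s^\circ}\lesssim\int(v/u_s)^ce_s\le\int v^c\,w_s^{-c}(w_{s+1}-w_s).$$
Since $w_{s+1}\le2w_s$, we have $\sum_sw_s^{-c}(w_{s+1}-w_s)\lesssim w_S^{1-c}$. Hölder's inequality and (5) yield
$$\sum_s\|h_s-x_s\|^2_{P_s^\circ}\lesssim\tau^c\mathcal E^{1-c}=\delta^c\mathcal E. \tag{7}$$

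*Comparison norm.* By (3), (4) and Lemma 5,
$$\|x_s\|^2_{\bar P}\lesssim\int\min\{1,u_s/p\}\,\mathrm{Tr}(\bar L^\circ A_s+\bar R^\circ B_s).$$
Fix a frequency and let $\ell=\mathrm{Tr}(L_S+R_S)$. For $\alpha\in(0,1)$, the passes with $u_s>\alpha p$ form a final segment. On that segment $(\alpha p/n)I\preceq L_s\preceq\ell I$, so Lemma 4 gives
$$\sum_{s:\,u_s>\alpha p}A_s\lesssim\big(\log^2(2n)+\log^2(1/\alpha)+\log^2(1+\ell/p)\big)I.$$
Integrating over $\alpha\in(0,1)$ and using $\log^2(1+x)\lesssim\sqrt x$, we obtain
$$\sum_s\min\{1,u_s/p\}A_s\lesssim\big(\log^2(2n)+\sqrt{\ell/p}\big)I.$$
The same holds for $B_s$. Since $\int\ell\lesssim\mathcal E$,
$$\sum_s\|x_s\|^2_{\bar P}\lesssim\tau\log^2(2n)+\int\sqrt{p\ell}\lesssim\tau\big(\log^2(2n)+\delta^{-1/2}\big). \tag{8}$$

*Conclusion.* By Cauchy–Schwarz and (6)–(8),
$$\mathcal E=\sum_s\langle g_s,x_s\rangle+\sum_s\langle g_s,h_s-x_s\rangle\le C\,\Gamma\big(\log(2n)+\delta^{-1/4}\big)+C\delta^{c/2}\mathcal E,$$
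with $C$ independent of $\delta$. Choose $\delta$ so that $C\delta^{c/2}\le\frac12$. ∎

## B. Proofs of Lemmas 2 and 3

We follow the truncation approach to Khintchine inequalities [12], with a truncation that preserves triangular matrices.

**Lemma 6.** *Let $x_t$ be real $N\times N$ matrices with $\sum_tx_t^\top x_t\preceq I$ and $\sum_tx_tx_t^\top\preceq I$. Let $F=\sum_t\xi_tx_t$ with independent standard Gaussians $\xi_t$. For $\lambda>0$ and $\rho\succeq0$ with $\mathrm{Tr}\rho\le1$, there is a lower triangular $Y=Y(F)$ such that*
$$\|Y\|_{op}\le3,\qquad\|FY\|_{op}\le3\lambda,\qquad\mathbb E\|F(I-Y)\rho^{1/2}\|_F^2\lesssim\lambda^{-2}.$$

*Proof. Moments.* The map $V\mapsto\sum_tx_tVx_t^\top$ contracts $\|\cdot\|_F$, because $\sum_t\langle Ux_t,x_tV\rangle\le\|U\|_F\|V\|_F$. For a fixed matrix $b$, Wick's formula and Cauchy–Schwarz give
$$\mathbb E\|Fb\|_4^4\le\Big\|\sum_tb^\top x_t^\top x_tb\Big\|_F^2+2\Big\|\sum_tx_tbb^\top x_t^\top\Big\|_F^2\le3\|b\|_4^4.$$
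The same holds for $F^\top$. If $F'$ is an independent copy of $F$, then $F_\pm=(F\pm F')/\sqrt2$ are independent copies too, and
$$F^\top F-F'^\top F'=F_+^\top F_-+F_-^\top F_+.$$
Jensen's inequality in $F'$, the bound $\mathbb EF^\top F\preceq I$ and two uses of the moment bound give
$$\mathbb E\|F^\top Fb\|_4^2\lesssim\|b\|_4^2. \tag{9}$$

*Regular matrices.* For symmetric $S$, let $K(S)$ be its strictly lower part minus its strictly upper part. Then $K(S)$ is antisymmetric, $\|K(S)\|_F\le\|S\|_F$, and $S+K(S)$ is lower triangular. Write $|K|=(K^\top K)^{1/2}$. Call $S\succeq0$ *regular* if $\pm iK(S)\preceq2S$. In that case $S+K(S)=S^{1/2}VS^{1/2}$ with $\|V\|_{op}\le3$.

Every $D\succeq0$ has a regular majorant of Frobenius norm at most $2\|D\|_F$. It is given by the Rubio de Francia series $\sum_jD_j$, where $D_0=D$ and $D_{j+1}=|K(D_j)|/2$.

Put $\Sigma=(\rho+I/N)^{1/2}$, and consider the compact convex set of symmetric $V\succeq\Sigma$ with $\|V\|_F\le2\|\Sigma\|_F$. Write $V=aa^\top$ with $a$ the lower Cholesky factor, and let $O=V^{-1/2}a$, which is orthogonal. The map
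$$V\mapsto\Sigma+\tfrac12O|K(a^\top a)|O^\top$$
is continuous and preserves this set. By Brouwer's theorem it has a fixed point. At that point $aa^\top\succeq\Sigma$ and $\|a\|_4\lesssim1$. Moreover $S_0=a^\top a=O^\top VO\succeq|K(S_0)|/2$, so $S_0$ is regular.

*Truncation.* Let $S_1$ be the regular majorant of $\lambda^{-4}a^\top(F^\top F)^2a$. Set
$$Z_j=S_j+K(S_j),\quad S=S_0+S_1,\quad Z=Z_0+Z_1,\quad Y=aZ^{-1}Z_0a^{-1}.$$
Since $S^{-1/2}ZS^{-1/2}$ is the identity plus an antisymmetric matrix, $\|S^{1/2}Z^{-1}S^{1/2}\|_{op}\le1$. We also have $\|aS^{-1/2}\|_{op}\le1$, and $x\le1+x^2$ gives $\|FaS^{-1/2}\|_{op}\le\lambda$. Regularity of $S_0$ gives $\|S^{-1/2}Z_0a^{-1}\|_{op}\le3$. The first two claims follow.

Finally $F(I-Y)a=FaZ^{-1}Z_1$, so regularity of $S_1$ gives
$$\|F(I-Y)a\|_4^2\le9\lambda^2\|S_1\|_F\le18\lambda^{-2}\|F^\top Fa\|_4^2.$$
For every matrix $X$,
$$\|X\rho^{1/2}\|_F\le\|X\Sigma\|_F\le\|X\Sigma^{1/2}\|_4\|\Sigma^{1/2}\|_4\lesssim\|Xa\|_4.$$
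Now apply (9). ∎

**Proof of Lemma 2.** The first inequality follows from $\|G\|_*\le r(H)^{1/2}\|G\|_{H^{-1}}$, and the second from $r(H_P)\le|P|$. We prove the third in two steps.

*Triangular matrices.* Let $\mathcal T$ be the algebra of block lower triangular matrices with $k\times k$ blocks of size $n$, under the operator norm. For functionals $g_t$ on $\mathcal T$, let $\gamma$ be the maximum of $\sum_t\langle g_t,x_t\rangle$ over $x_t\in\mathcal T$ satisfying the two constraints of Lemma 6. For a pair $\rho=(\rho_1,\rho_2)$ of PSD matrices, write $\|y\|_\rho^2=\mathrm{Tr}(y^\top\rho_1y+y\rho_2y^\top)$.

Lagrange duality gives $\nu\in[0,\gamma]$ and $\rho$ with $\mathrm{Tr}\rho_1+\mathrm{Tr}\rho_2=1$ such that $\sum_t\langle g_t,y_t\rangle\le\gamma-\nu+\nu\sum_t\|y_t\|_\rho^2$ for all $y_t\in\mathcal T$. Optimizing the scale of $y$, we get
$$\sum_t\langle g_t,y_t\rangle\le\gamma\Big(\sum_t\|y_t\|_\rho^2\Big)^{1/2}. \tag{10}$$

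Build $F$ from a maximizer, and take $Y$ from Lemma 6 for $\rho_2$. Reflection in the antidiagonal reverses products and preserves lower triangular matrices. So the lemma also gives a lower triangular $Y'$ with the corresponding bounds on $Y'$, $Y'F$ and $\rho_1^{1/2}(I-Y')F$. Put
$$F_2=(I-Y')F(I-Y),\qquad F_1=F-F_2=Y'F+(I-Y')FY .$$
Both lie in $\mathcal T$, with $\|F_1\|_{op}\le15\lambda$ and $\mathbb E\|F_2\|_\rho^2\lesssim\lambda^{-2}$.

Take $\sigma_t=\mathrm{sign}\,\xi_t$ and $g=\sum_t\sigma_tg_t$. Apply (10) to $y_t=\mathbb E[\sigma_tF_2]$ and use Bessel's inequality:
$$\sqrt{2/\pi}\,\gamma=\mathbb E\langle g,F\rangle\le15\lambda\,\mathbb E\|g\|_{\mathcal T^*}+C\gamma/\lambda .$$
A large absolute $\lambda$ gives $\gamma\lesssim\mathbb E\|g\|_{\mathcal T^*}$.

*Kernels.* For $X\in\mathcal T$ define the kernel $\mathrm{Av}(X)_j=\frac1k\sum_lX_{l+j,l}$. Each value of its symbol is a compression of $X$, so $\mathrm{Av}$ is a contraction. The functionals $\langle g_t,X\rangle=\langle G_t,\mathrm{Av}(X)\rangle$ therefore have $\gamma\lesssim\mathrm{Rad}$.

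Let $T(U)\in\mathcal T$ be the block Toeplitz matrix of a kernel $U$, so that $\mathrm{Av}(T(U))_j=(1-j/k)U_j$. For a real block vector $z$ with symbol $z(\theta)$, Parseval's identity gives
$$|T(U)z|^2\le\int|U(\theta)z(\theta)|^2,\qquad|T(U)^\top z|^2\le\int|U(\theta)^*z(\theta)|^2.$$
Diagonalizing $\rho_1$ and $\rho_2$ thus produces a weight $P_1$ with $|P_1|=1$ and $\|T(U)\|_\rho\le\|U\|_{P_1}$. By (10), all kernels $U^t$ satisfy
$$\sum_t\langle G_t,\mathrm{Av}(T(U^t))\rangle\lesssim\mathrm{Rad}\,\Big(\sum_t\|U^t\|^2_{P_1}\Big)^{1/2}.$$

Reversal $j\mapsto k-1-j$ preserves $\mathcal W$ and reflects weights. Hence the same estimate holds for the multiplier $(j+1)/k$, with another weight $P_2$ of mass one. Add the two estimates, put $P=P_1+P_2+(I/n,0)$, and take $U^t=H_P^{-1}G_t$. This gives $\sum_t\|G_t\|^2_{H_P^{-1}}\lesssim\mathrm{Rad}^2$ with $|P|=3$. ∎

**Proof of Lemma 3.** Take the $2k^2$ functionals given by the real and imaginary parts of $W(2\pi j/k)_{jb}$, for $1\le j,b\le k$. Their squares sum to at most $k$ on $\mathcal W$, so $\mathrm{Rad}\le\sqrt2\,k^{3/2}$.

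Let $d=\det(S_1)^{1/k}\det(S_2)^{1/k^2}$. The AM–GM inequality, with Hadamard's inequality for $S_1^{-1}$ in the standard basis and for $S_2^{-1}$ in the Fourier basis, gives $\sum_t\|G_t\|^2_{H^{-1}}\ge k^3/d$. Testing $H$ on a Haar orthogonal matrix placed at a uniformly random lag gives $r(H)\ge\mathrm{Tr}S_1\,\mathrm{Tr}S_2/k^2\ge kd$. The restricted infimum is therefore at least $k^2$. ∎

## C. Proofs of the Lower Bounds

Let $N\le\min\{n,k\}$. For a lower triangular $N\times N$ matrix $X$, padded with zeros to size $n$, let $\iota X$ be the kernel whose $j$-th coefficient keeps only the $j$-th subdiagonal of $X$. Its symbol is $\Delta X\Delta^*$, where $\Delta(\theta)=\mathrm{Diag}(e^{il\theta})_l$. Conversely, $\int\Delta^*W\Delta$ is a lower triangular contraction for every $W\in\mathcal W$. Since $\iota$ preserves inner products,
$$\|\iota g\|_*=\|g\|_\triangle:=\max\{\langle g,X\rangle:\ X\text{ lower triangular},\ \|X\|_{op}\le1\}. \tag{11}$$
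By duality, $\|g\|_\triangle$ is the least nuclear norm of a matrix that agrees with $g$ on and below the diagonal.

### C.1. Proof of Theorem 2

Suppose kernels $X^t$ satisfy $\sum_tX^{t*}X^t\preceq I$ and $\sum_tX^tX^{t*}\preceq I$ at every frequency. Then every PSD $H$ satisfies
$$\sum_t\|X^t\|_H^2\lesssim r(H). \tag{12}$$
To see this, assume $H\succ0$, call the left side $a$, and apply Lemma 2 to $G_t=HX^t$. Since $\sum_t\|X^t\|_P^2\le|P|$ for every weight, we get $a=\sum_t\langle G_t,X^t\rangle\le\Gamma\lesssim\Phi\le\sqrt{r(H)a}$.

We adapt the Hilbert-matrix martingale of [16]. Let $T=N=\min\{n,k\}$, let $\zeta\in\{\pm1\}^N$ be uniform, and let $e_j$ be the standard basis. Put
$$g_t=e_t\Big(\sum_{j\le t}\zeta_je_j\Big)^\top,\qquad x_t=e_t\Big(\sum_{j\le t}\frac{\zeta_je_j}{t-j+1}\Big)^\top,\qquad G_t=\iota g_t .$$
The matrix $\sum_t\sigma_tg_t$ is the lower triangular part of $\sigma\zeta^\top$, so $\mathrm{Rad}\le N$. On the other hand, $\sum_t\langle g_t,x_t\rangle\gtrsim N\log(2N)$.

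Let $\mathbb E_s$ condition on $\zeta_1,\dots,\zeta_s$ and on the randomness of the rule. The matrix $\sum_{t\ge s}x_tx_t^\top$ is diagonal and bounded. The matrix $\mathbb E_s\sum_{t\ge s}x_t^\top x_t$ is a direct sum of two blocks.

* On the coordinates $j>s$ it is diagonal, with entries at most $\pi^2/6$.
* On the coordinates $j\le s$ it is, up to signs, the Gram matrix of $\big(1/((t-s)+(s-j)+1)\big)_{t\ge s\ge j}$. By Hilbert's inequality it has norm at most $\pi^2$.

Apply (12) to the family of all possible values of $\iota x_t$, $t\ge s$, each scaled by the square root of its conditional probability. Since $H_s-H_{s-1}$ is fixed under $\mathbb E_s$, we obtain
$$\mathbb E_s\sum_{t\ge s}\|\iota x_t\|^2_{H_s-H_{s-1}}\lesssim r(H_s-H_{s-1}).$$
Summing over $s$ gives
$$N\log(2N)\lesssim\mathbb E\sum_t\langle G_t,\iota x_t\rangle\le\tfrac12\,\mathbb E\sum_t\big(\|G_t\|^2_{H_t^{-1}}+\|\iota x_t\|^2_{H_t}\big)\lesssim\mathbb E\,\mathcal B_T .$$
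Some value of $\zeta$ therefore proves the theorem. ∎

### C.2. Proof of Theorem 3

We choose gradients whose sum, under fresh signs, is close to the triangular part of a matrix of small nuclear norm. Later gradients depend on earlier signs in such a way that the actual sum has no such completion.

**The tree.** Take an ordered tree of height $D$ in which every internal node has $4D$ children. It has $\Lambda=(4D)^D$ leaves, of height $0$. Every non-root node $I$ carries a unit vector $z_I\in\mathbb R^{2D}$. Among the children of a node:

* the first $2D$ carry the standard basis;
* the next $D$ are *active*, and carry orthonormal vectors generated below;
* the last $D$ complete the vectors of the active children to an orthonormal basis.

Let $p_I$ be the tensor product of the vectors on the path down to $I$, with $p_{\rm root}=1$. Write $\ell\in I$ if $\ell$ is a leaf of the subtree of $I$. Induction on the height $h$ of $I$ gives
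$$\sum_{\ell\in I}p_\ell p_\ell^\top=2^h\,p_Ip_I^\top\otimes\mathrm{Id}, \tag{13}$$
where $\mathrm{Id}$ acts on $(\mathbb R^{2D})^{\otimes h}$. For an internal node, the first $2D$ children and the last $2D$ children each contribute half of (13).

**The matrices.** Columns are indexed by leaves. An active node $I$ of height $h$ owns one row $(I,b)$ for each standard basis vector $b$ of $(\mathbb R^{2D})^{\otimes h}$. There are $\Lambda2^{-h}/4$ rows of height $h$, for $0\le h<D$.

List the leaves in order, and insert the rows of each active $I$ after the last leaf of $I$ and before the next leaf. The list has length $N\le2\Lambda$, and we use it to index $N\times N$ matrices. The entry in row $(I,b)$ and column $\ell$ is below the diagonal exactly when $\ell$ precedes $I$ or $\ell\in I$.

For an active $I$ with parent $J$, put $y_{I,b}(z)=p_J\otimes z\otimes b$. Let $g_I(z)$ have the entry
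$$2^{h/2}\langle y_{I,b}(z),p_\ell\rangle$$
in row $(I,b)$ and column $\ell$ whenever $\ell$ precedes the subtree of $I$, and zeros elsewhere. This matrix is lower triangular and linear in $z$.

**The losses.** Traverse the tree depth first. On reaching an active $I$, choose orthonormal vectors $v_1,\dots,v_D$ orthogonal to the vectors of its earlier active siblings. Using $D$ fresh signs, play the gradients
$$\sigma_j\,\iota g_I(v_j/\sqrt D),\quad j=1,\dots,D,\qquad\text{and set}\quad z_I=\sum_j\sigma_jv_j/\sqrt D .$$
Everything that enters $g_I$ is determined before these signs are drawn, so the learner has expected loss zero. Its expected regret is $\mathbb E\|g\|_\triangle$, where $g=\sum_Ig_I(z_I)$.

**The actual sum is large.** Let $\chi_J(\ell)$ be $+1$ on leaves under the first $2D$ children of $J$, $-1$ on leaves under its other children, and $0$ elsewhere. Let $X$ have rows
$$X_{(I,b),\ell}=2^{-(h+1)/2}\chi_J(\ell)\langle y_{I,b}(z_I),p_\ell\rangle ,$$
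and zeros elsewhere. The last $2D$ children of $J$ carry orthogonal vectors, so among them this row is nonzero only under $I$. Hence $X$ is lower triangular.

These rows are orthonormal. For rows with the same parent $J$, this follows from (13) for $J$. If neither parent is an ancestor of the other, the supports are disjoint. If $J'$ is a proper ancestor of $J$, then $\chi_{J'}$ is constant on the leaves of $J$, and $\sum_\ell\chi_J(\ell)p_\ell p_\ell^\top=0$.

Thus $\|X\|_{op}\le1$. Row $(I,b)$ contributes $2^h/\sqrt2$ to $\langle g,X\rangle$, all of it from the first $2D$ children of $J$. For every outcome of the signs,
$$\|g\|_\triangle\ge\sum_{h<D}\frac{\Lambda2^{-h}}4\cdot\frac{2^h}{\sqrt2}=\frac{D\Lambda}{4\sqrt2}. \tag{14}$$

**The Rademacher complexity is small.** Fix the gradients and multiply them by new signs. Their sum becomes $\iota g'$ with $g'=\sum_Ig_I(z'_I)$. Here $z'_I$ is a unit vector, and $\langle z'_I,z_I\rangle$ is an average of $D$ independent signs.

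Let $Y$ have rows $2^{h/2}y_{I,b}(z'_I)^\top$, and let $Z$ have columns $p_\ell$. Let $E_I$ have entries $2^{h/2}\langle y_{I,b}(z_I),p_\ell\rangle$ in rows $(I,b)$ and columns $\ell\in I$, and zeros elsewhere. On and below the diagonal, $g'$ agrees with
$$YZ-\sum_I\langle z'_I,z_I\rangle E_I .$$
We have $\|YZ\|_1\le\|Y\|_F\|Z\|_F=\sqrt D\,\Lambda/2$. By (13), the nonzero rows of $E_I$ are orthogonal and have length $2^h$, so $\sum_I\|E_I\|_1=D\Lambda/4$. Since $\mathbb E|\langle z'_I,z_I\rangle|\le D^{-1/2}$,
$$\mathrm{Rad}\le\tfrac34\sqrt D\,\Lambda. \tag{15}$$

Some outcome of the original signs gives expected regret at least the right side of (14). Dividing by (15) gives the ratio $\sqrt D/(3\sqrt2)\ge\sqrt D/5$. ∎

### C.3. Proof of Corollary 2

Run Algorithm 1 on the linear losses $\sigma_tg_t$, where $g_t$ depends only on earlier signs. Its expected loss is zero. Taking expectations in Theorem 1 and letting $\varepsilon\to0$ shows that $\|\cdot\|_*$ has decoupling constant $O(\log(2n))$. Together with (11), (14) and (15), this proves both triangular bounds.

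For $L^1/H^1$, represent complex numbers by real $2\times2$ matrices commuting with the quarter turn $O$. Complex polynomials of degree less than $k$, under the supremum norm, then embed isometrically in the kernels with $n=2$. The map $W\mapsto(W+OWO^\top)/2$ is a contractive projection onto them. Hence the seminorms
$$g\mapsto\sup\Big\{\mathrm{Re}\int gf:\ \deg f<k,\ \|f\|_\infty\le1\Big\}$$
on $L^1$ satisfy the decoupling inequality with one absolute constant. By duality and Fejér approximation, they increase to the norm of $L^1/H^1_0$ as $k\to\infty$. This space is isometric to $L^1/H^1$, and the inequality passes to the limit. ∎
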